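\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{note}{Note}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\geqs}{\geqslant}
\newcommand{\leqs}{\leqslant}
\newcommand{\tol}{\mathtt{tol}}
\newcommand{\yex}{y_{\mathrm{ex}}}
\newcommand{\ymg}{y_{\mathrm{mg}}}
\newcommand{\om}{\bar{\omega}}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of the error estimates for coarse grid corrections
in matrix exponential evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given of Botchev's two-grid and multigrid
error estimates for the coarse grid correction (CGC) evaluation of the matrix
exponential and the $\varphi$ matrix function. The assumptions are the
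original ones: the grid matrices have positive semidefinite symmetric parts,
the grid transfers are linear, and the solver residuals are within tolerance
on the whole time interval. The proof regards the initial-value problem on
each grid as a linear system with operator $\mathrm{d}/\mathrm{d}s+A$.
All the estimates then follow from one summation by parts and the resolvent
identity. The same two identities give an estimate for a variant of the
algorithm for the functions $\varphi_k$, $k\geqs1$, in which the constant
of the coarse grid term is best possible for this class of matrices.
\end{abstract}

\section{Introduction}
This paper gives a simpler error analysis of the coarse grid correction (CGC)
algorithm of Botchev~\cite{Botchev}. The algorithm approximates vectors
$t\varphi(-tA)\bar g$, with $\varphi(z)=(e^z-1)/z$, such as those needed in
exponential integrators~\cite{HO}. It distributes $\bar g$ over a hierarchy
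of grids, runs an iterative solver on each grid and adds up the prolonged
results. The main results of~\cite{Botchev} are a two-grid and a multigrid
error estimate, Propositions~3.1 and~3.2 there. They hold for matrices with
positive semidefinite symmetric parts, linear grid transfers and solvers
with residual control. We prove both under the same assumptions and with the
same constants.

The idea is to work with the operator $L=\mathrm{d}/\mathrm{d}s+A$, acting on
functions that vanish at $s=0$, instead of the matrix $t\varphi(-tA)$.
The CGC algorithm then becomes an approximate solver for the linear system
$Lw=\bar g$, and its error on any number of grids can be written down exactly.
The time derivative commutes with the prolongation matrix $Q$, so that
\[
L^{-1}Q-Q\tilde L^{-1}=L^{-1}(Q\tilde A-AQ)\tilde L^{-1},
\]
where the tilde refers to the coarse grid. Apart from this algebra, all that
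is needed is a bound on the norm of the inverse operators.

The tools are classical. Residuals for the matrix exponential are developed
in~\cite{CM,DGK,BGH}, and our bound on $L^{-1}$ is the residual estimate of
Botchev, Grimm and Hochbruck~\cite{BGH}; its short proof is included.
Handling initial-value problems through convolution operators is standard in
waveform relaxation, see Miekkala and Nevanlinna~\cite{MN} and, for
multigrid, Lubich and Ostermann~\cite{LO}. The formula displayed above is
the second resolvent identity for operators on two different spaces.
Bounds for $f(A)Q-Qf(\tilde A)$ in terms of $AQ-Q\tilde A$ are known in
operator theory as quasicommutator estimates~\cite[Section~11]{AP}. For the
exponential they also occur in the reduction of Markov
chains~\cite[Theorem~5]{MS} and, with $Q=I$, in perturbation
theory~\cite{VanLoan}. Our contribution is the use of these tools to shorten
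the CGC analysis. We are not aware of a proof of the CGC estimates other than
the one in~\cite{Botchev}.

We close this section by comparing the two arguments.
Section~\ref{s:setting} fixes the setting and bounds the inverse operators.
Section~\ref{s:cgc} derives the error formula, then the two-grid and multigrid
estimates, and finally a refinement on which these estimates do not depend.
Conclusions are drawn in Section~\ref{s:concl}.

\subsection{Comparison with the original proof}
The analysis in~\cite{Botchev} quotes the residual estimate and then has three
stages. First, the two-grid error is split into a coarse grid term and solver
terms. Second, the coarse grid term is bounded by setting up an auxiliary
initial-value problem on the fine grid, inserting the prolonged exact coarse
solution into it, and computing and estimating the resulting residual. Third,
for the multigrid estimate, exact solutions, approximate solutions and errors
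are introduced on every level, the two-grid argument is repeated on the
coarsest pair of grids, and a recursive inequality for the remaining levels
is derived and iterated.

Here the first and third stages are replaced by the two-line
computation~\eqref{error}, and the second stage by the one-line
computation~\eqref{resolvent}. No auxiliary problem, intermediate errors or
induction over the levels are needed. For two grids, \eqref{error} is the
splitting in~\cite[(3.5)]{Botchev}, written so that it is exact for
time-dependent residuals (see Note~\ref{n:conv}).

\section{Problem setting and solution operators}
\label{s:setting}
We write $(\cdot,\cdot)$ for the Euclidean inner product and $\|\cdot\|$ for
the induced vector and matrix norms. Let $\yex$ solve
\begin{equation}
\label{ivp}
y'(s)=-Ay(s)+g,\qquad y(0)=v,
\end{equation}
with constant vectors $v$ and $g$; for $g=0$ this is $\yex(s)=e^{-sA}v$.
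Put $\bar g=g-Av$ and $\beta=\|\bar g\|$.

The grids are numbered $j=1,\dots,m$, from fine to coarse. Grid $j$ carries a
matrix $A_j\in\Rr^{n_j\times n_j}$, with $A_1=A$, and
$Q_j\in\Rr^{n_j\times n_{j+1}}$ is the prolongation from grid $j+1$ to
grid~$j$. The only assumption on these matrices is that
\begin{equation}
\label{omega}
(A_jx,x)\geqs\omega_j\|x\|^2\quad\text{for all }x\in\Rr^{n_j},
\qquad \omega_j\geqs0,\quad j=1,\dots,m.
\end{equation}
All the estimates below are trivial at $t=0$, so we fix $t>0$ and set
\[
\om=\min_j\omega_j,\qquad
\sigma=t\varphi(-t\om)=\int_0^te^{-s\om}\dd s,
\]
where $\varphi(0)=1$.

All functions are defined on $[0,t]$. A vector is identified with a constant
function, and a matrix acts on functions pointwise. The norm in $L^\infty$ is
$\|f\|_\infty=\operatorname{ess\,sup}_s\|f(s)\|$, which is the maximum if $f$
is continuous. We call $w$ \emph{admissible} if it is Lipschitz continuous
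and $w(0)=0$. Derivatives are taken almost everywhere, so that the piecewise
smooth output of a restarted solver is covered. On grid $j$ define
\begin{equation}
\label{LK}
L_jw=w'+A_jw,\qquad
(K_jf)(s)=\int_0^se^{-(s-\tau)A_j}f(\tau)\dd\tau .
\end{equation}
For a constant vector $x$, termwise integration of the exponential series gives
\begin{equation}
\label{const}
(K_jx)(t)=t\varphi(-tA_j)x .
\end{equation}

\begin{lemma}[cf.~\cite{BGH}]
\label{l:K}
The operator $L_j$ maps the admissible functions bijectively onto $L^\infty$,
and its inverse is $K_j$. Under assumption~\eqref{omega},
$\|K_jf\|_\infty\leqs\sigma\|f\|_\infty$.
\end{lemma}

\begin{proof}
For $f\in L^\infty$ the function $K_jf$ is admissible. Since
$(e^{sA_j}w)'=e^{sA_j}L_jw$, an admissible $w$ satisfies $L_jw=f$ if and only
if $w=K_jf$. For $u(s)=e^{-sA_j}x$ we have
\[
\bigl(e^{2s\om}\|u\|^2\bigr)'
=2e^{2s\om}\bigl(\om\|u\|^2-(A_ju,u)\bigr)\leqs0 .
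\]
Hence $\|e^{-sA_j}\|\leqs e^{-s\om}$ for $s\geqs0$, and the bound follows
from~\eqref{LK}.
\end{proof}

In particular, $L_1(\yex-v)=\bar g$ gives $\yex=v+K_1\bar g$.

\section{Coarse grid corrections}
\label{s:cgc}
\subsection{The algorithm and its error}
The CGC algorithm~\cite[Figures~3 and~4]{Botchev} starts from
$\tilde g_1=\bar g$ and forms
\begin{equation}
\label{split}
\tilde g_{j+1}=Q_j^T\tilde g_j,\quad
\hat g_j=\tilde g_j-Q_j\tilde g_{j+1}\quad(j<m),\qquad
\hat g_m=\tilde g_m .
\end{equation}
On each grid a solver returns an admissible approximation $\hat y_j(s)$ to
$s\varphi(-sA_j)\hat g_j$, whose residual satisfies
\begin{equation}
\label{stop}
r_j=\hat g_j-A_j\hat y_j-\hat y_j',\qquad
\|r_j\|_\infty\leqs\beta\,\tol,\qquad j=1,\dots,m.
\end{equation}
This is the stopping criterion~\cite[(3.10)]{Botchev}. For $m=2$ it is
also~\cite[(3.2)]{Botchev}, where the relative tolerance on grid $j$ is
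$\beta\,\tol/\|\hat g_j\|$. The output is
\begin{equation}
\label{output}
\ymg=v+\hat y_1+Q_1\bigl(\hat y_2+Q_2(\hat y_3+\cdots)\bigr)
    =v+\sum_{j=1}^mP_j\hat y_j,
\end{equation}
where $P_1=I$ and $P_{j+1}=P_jQ_j=Q_1\cdots Q_j$.

By Lemma~\ref{l:K} and~\eqref{stop}, $\hat y_j=K_j(\hat g_j-r_j)$.
We insert this and~\eqref{split} into~\eqref{output} and collect the terms
containing the same vector $\tilde g_j$:
\begin{equation}
\label{error}
\begin{aligned}
\yex-\ymg
&=K_1\tilde g_1-\sum_{j=1}^mP_jK_j(\tilde g_j-r_j)
  +\sum_{j=1}^{m-1}P_jK_jQ_j\tilde g_{j+1}\\
&=\sum_{j=1}^{m-1}P_j(K_jQ_j-Q_jK_{j+1})\tilde g_{j+1}
  +\sum_{j=1}^mP_jK_jr_j .
\end{aligned}
\end{equation}
Next, $Q_j$ preserves admissibility and commutes with differentiation.
As $K_j=L_j^{-1}$, it follows that
\begin{equation}
\label{resolvent}
K_jQ_j-Q_jK_{j+1}
=K_j(Q_jL_{j+1}-L_jQ_j)K_{j+1}
=K_j(Q_jA_{j+1}-A_jQ_j)K_{j+1}.
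\end{equation}
It remains to take norms in these two identities.

\subsection{The two-grid and multigrid estimates}
For $m=2$ write $Q=Q_1$, $\tilde A=A_2$ and $\tilde g=\tilde g_2$.

\begin{proposition}[{\cite[Proposition~3.1]{Botchev}}]
\label{p:2g}
Let $m=2$, and assume~\eqref{omega} and~\eqref{stop}. Then
\begin{align}
\|\yex(t)-\ymg(t)\|
&\leqs t\bigl\|\bigl(\varphi(-tA)Q-Q\varphi(-t\tilde A)\bigr)\tilde g\bigr\|
 +t\varphi(-t\om)(\|Q\|+1)\beta\,\tol
\label{est1}\\
&\leqs\bigl(t\varphi(-t\om)\bigr)^2\|Q\tilde A-AQ\|\,\|\tilde g\|
 +t\varphi(-t\om)(\|Q\|+1)\beta\,\tol .
\label{est2}
\end{align}
\end{proposition}

\begin{proposition}[{\cite[Proposition~3.2]{Botchev}}]
\label{p:mg}
For any number $m$ of grids, \eqref{omega} and~\eqref{stop} imply
\begin{equation}
\label{est3}
\begin{aligned}
\|\yex(t)-\ymg(t)\|\leqs{}&
\sum_{j=1}^{m-1}\Bigl(\prod_{i=1}^{j-1}\|Q_i\|\Bigr)\,
t\bigl\|\bigl(\varphi(-tA_j)Q_j-Q_j\varphi(-tA_{j+1})\bigr)\tilde g_{j+1}\bigr\|\\
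&+t\varphi(-t\om)\,\beta\,\tol\sum_{j=1}^m\prod_{i=1}^{j-1}\|Q_i\| .
\end{aligned}
\end{equation}
\end{proposition}

\begin{proof}[Proof of both propositions]
Evaluate~\eqref{error} at time $t$. By~\eqref{const},
\begin{equation}
\label{cgterm}
\bigl((K_jQ_j-Q_jK_{j+1})\tilde g_{j+1}\bigr)(t)
=t\bigl(\varphi(-tA_j)Q_j-Q_j\varphi(-tA_{j+1})\bigr)\tilde g_{j+1}.
\end{equation}
Moreover, $\|K_jr_j\|_\infty\leqs\sigma\beta\,\tol$ by Lemma~\ref{l:K}, and
$\|P_j\|\leqs\prod_{i<j}\|Q_i\|$. The triangle inequality
gives~\eqref{est3}, whose case $m=2$ is~\eqref{est1}.
By~\eqref{resolvent} and Lemma~\ref{l:K}, the vector~\eqref{cgterm} has norm
at most $\sigma^2\|Q_jA_{j+1}-A_jQ_j\|\,\|\tilde g_{j+1}\|$.
This gives~\eqref{est2}.
\end{proof}

\begin{note}
\label{n:conv}
In~\cite{Botchev} an approximate solution with residual $r$ is written as
$t\varphi(-tA)(\hat g-r(t))$. As a matrix-vector product this is not correct
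in general when $r$ depends on time. For example, $A=0$, $\hat g=1$ and
$\hat y(s)=s-s^2/2$ give $r(s)=s$, and the product equals
$t-t^2\ne\hat y(t)$. The expression has to be read as the
convolution~\eqref{LK}. The estimates of~\cite{Botchev} are not affected,
because the terms concerned are bounded there by the residual estimate.
\end{note}

\subsection{The $\varphi_k$ functions and the best constant}
The derivation of~\eqref{error} and~\eqref{resolvent} does not use that the
sources are constant in time. Fix an integer $k\geqs1$ and put
$p(s)=s^{k-1}/(k-1)!$. The function
$\varphi_k(z)=\int_0^1e^{(1-\theta)z}p(\theta)\dd\theta$, see~\cite{HO},
satisfies
\[
\bigl(K_j(px)\bigr)(t)=t^k\varphi_k(-tA_j)x,
\]
as the substitution $\tau=t\theta$ in~\eqref{LK} shows. Thus
$t^k\varphi_k(-tA)\bar g$ can be approximated by running the grid solvers
with the sources $p\hat g_j$. For $k=1$ this is the algorithm above.

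\begin{proposition}
\label{p:phik}
Assume~\eqref{omega}, let $\bar g$ be split as in~\eqref{split}, and let
$\hat y_j$ be admissible functions with
$\|p\hat g_j-L_j\hat y_j\|_\infty\leqs\beta\,\tol$, $j=1,\dots,m$. Then
\begin{equation}
\label{est4}
\Bigl\|t^k\varphi_k(-tA)\bar g-\sum_{j=1}^mP_j\hat y_j(t)\Bigr\|
\leqs\kappa_k\sum_{j=1}^{m-1}\|P_j\|\,\|D_j\|\,\|\tilde g_{j+1}\|
+\sigma\beta\,\tol\sum_{j=1}^m\|P_j\|,
\end{equation}
where $D_j=Q_jA_{j+1}-A_jQ_j$ and
\[
\kappa_k=\int_0^ts\,e^{-s\om}p(t-s)\dd s\leqs\frac{t^{k+1}}{(k+1)!}.
\]
The constant $\kappa_k$ cannot be replaced by a smaller one depending only on
$k$, $t$ and $\om$, even for $m=2$ and $\tol=0$.
\end{proposition}

\begin{proof}
The vector on the left of~\eqref{est4} is the right-hand side
of~\eqref{error} at time $t$, with $p\tilde g_j$ in place of $\tilde g_j$ and
$r_j=p\hat g_j-L_j\hat y_j$. The residual terms are bounded by
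Lemma~\ref{l:K}. For the other terms, \eqref{resolvent} and~\eqref{LK} give
\[
\bigl((K_jQ_j-Q_jK_{j+1})(px)\bigr)(t)
=\int_0^t\!\!\int_0^{t-a}p(t-a-b)\,e^{-aA_j}D_je^{-bA_{j+1}}x\dd b\dd a .
\]
With $s=a+b$, the integrand has norm at most
$p(t-s)e^{-s\om}\|D_j\|\,\|x\|$, and for fixed $s$ the variable $a$ ranges
over $[0,s]$. So the integral has norm at most $\kappa_k\|D_j\|\,\|x\|$,
which proves~\eqref{est4}. The bound on $\kappa_k$ follows from
$e^{-s\om}\leqs1$.

For the last assertion let $e_1,e_2$ be the unit vectors of $\Rr^2$, let
$\epsilon>0$, and take exact solvers and
\[
A_1=\om I+\epsilon J,\quad
J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad
A_2=[\,\om\,],\qquad Q_1=\bar g=e_1 .
\]
Then~\eqref{omega} holds with $\omega_1=\omega_2=\om$, and $\tilde g_2=1$,
$\hat g_1=0$, $D_1=\epsilon e_2$. The right-hand side of~\eqref{est4} is
$\epsilon\kappa_k$, while the error is
\[
\int_0^tp(t-s)e^{-s\om}\bigl(e^{-\epsilon sJ}-I\bigr)e_1\dd s
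=\epsilon\kappa_ke_2+O(\epsilon^2),\qquad\epsilon\to0 .\qedhere
\]
\end{proof}

\begin{note}
The constants $\kappa_1$ and $\sigma^2$ are the integrals of $e^{-(a+b)\om}$
over the triangle $a,b\geqs0$, $a+b\leqs t$ and over the square $[0,t]^2$,
respectively. Hence $\kappa_1<\sigma^2$, and~\eqref{est4} improves the
constant of the coarse grid term in~\eqref{est2}. For $\om=0$ it is halved.
\end{note}

\begin{note}
In~\cite[Section~3.4]{Botchev} the action of $\varphi_k$ is reduced to the
exponential of an augmented matrix. For a nonzero input vector, the symmetric
part of that matrix has a zero diagonal entry in a nonzero column. It
therefore violates~\eqref{omega}, and Propositions~\ref{p:2g} and~\ref{p:mg}
do not apply to it directly; see~\cite{LS} on the field of values of such
matrices. Proposition~\ref{p:phik} needs~\eqref{omega} only for the $A_j$
themselves, but it requires a solver with residual control for a polynomial
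source.
\end{note}

\section{Conclusions}
\label{s:concl}
For grid matrices with positive semidefinite symmetric parts, linear transfers
and residual-controlled solvers, the two-grid and multigrid CGC estimates
follow from a norm bound for $(\mathrm{d}/\mathrm{d}s+A_j)^{-1}$ and the
identities~\eqref{error} and~\eqref{resolvent}. These identities also cover
polynomial sources, and hence the $\varphi_k$ functions, and they determine
the best constant in the coarse grid term of~\eqref{est4}.

This optimality refers to the whole class~\eqref{omega}. For a particular
discretized differential operator, $\|Q_jA_{j+1}-A_jQ_j\|$ can be large and
the bounds that contain it pessimistic. Since the two identities are exact,
they may serve as a starting point for estimates that exploit the smoothness
of the data.

\end{document}
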